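# What Exact Conservative Updates Can Learn on Rectified Wire Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the rectified wire networks of Elser, Schmidt and Yedidia, the smallest bias change that zeroes the correct output is the solution of a convex quadratic program. We determine what these *conservative updates* can learn. The setting is two-class Boolean data, exact 2-norm updates, and networks whose wiring and static weights may be designed, possibly at random, for the concept family. Weights have polynomially many bits. Biases start at zero and are primed by one fixed item on one extra input.

Up to polynomial factors, one update on a whole data set computes exactly the consistent classifiers obtainable from queries of the form "does the data contain an item with this property?" As a consequence, a polynomial-size network can fit data sets of any size without ambiguity if and only if the family is efficiently PAC learnable. When independent items arrive one at a time, such a network can avoid all wrong zeros for exponentially long if and only if the family is efficiently learnable with one-sided error. Both statements hold with high probability. We also prove two unconditional exponential separations: deep against shallow networks, and whole-data against single-item updates. The positive results do not cover the sequential deactivation algorithm or balanced weights.

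---

A learner that changes its parameters as little as possible to accommodate new data is performing a projection. The idea goes back to Widrow et al. (1988) and underlies the passive-aggressive algorithms of Crammer et al. (2006). Projection is tractable when each item imposes a convex constraint, and this has tied the idea to linear models. It is natural to suspect that convexity also limits what can be learned.

Elser, Schmidt and Yedidia (2019), hereafter ESY, found a model in which to test this suspicion. Their networks represent arbitrary circuits, yet every item imposes a convex constraint on the biases. In their experiments, however, the networks did best in a limit with only one nonlinear layer. Prolonged training also drove wrong outputs irreversibly to zero, and the one learning guarantee they proved needs exponential size. They asked whether conservative learning can exploit depth at all. Among the directions they proposed were other architectures, exact solution of the quadratic program, and fitting whole batches at once.

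We characterize what these three directions achieve together. Depth can be exploited, and the power of the method depends sharply on how the data are presented.

The closest earlier results are those of Abbe and Sandon (2020) and Abbe et al. (2021), who make gradient descent on a designed network emulate any efficient learner. We borrow their plan of keeping memory in trainable parameters and reading it with a circuit. Their networks are nonconvex in the parameters, and a learning rate determines how much is written. A projection has no learning rate, and it will alter the circuit whenever that is the cheaper way to meet the constraint. On the convex side, Feldman, Guzmán and Vempala (2017) show that approximate minimization of bounded convex expected losses stays within the statistical query model, which cannot learn parities. Exact interpolation turns out to correspond to a different query model. Work on related networks with nonnegative weights, such as Bakaev et al. (2025), concerns representation rather than training.

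Our results, all in the setting of the abstract, are as follows.

- Projection in three dimensions implements a write-once memory cell. With such cells, conservative updates on arbitrary batches execute any *polling program* (Theorem 4.1).
- One update on a whole data set is equivalent to an algorithm that makes existential queries (Theorems 5.2 and 5.3). The bound on the number of queries holds for every convex model, at any precision.
- Whole-data updates capture exactly efficient PAC learning (Theorem 5.4).
- Single-item updates on independent data capture exactly efficient one-sided learning (Theorem 6.3). The network size is polynomial in the logarithm of the length of training.
- Parities are learned in every data order at polynomial size, while the shallow model needs exponential size (Theorem 7.1).
- Conjunctions are learned by one whole-data update at linear size, while single-item training needs exponential size at every depth (Theorem 7.2).

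## 1. Rectified wire networks

A rectified wire network is a directed acyclic graph with edges $E$, static node weights $w_j>0$, and learned biases $b$. Its nodes compute
$$x_j=w_j\sum_{i\to j}\max(0,\,x_i-b_{i\to j}).$$
There are two output nodes, with values $x_0$ and $x_1$. A Boolean vector $z\in\{0,1\}^N$ is supplied on $2N$ input nodes as the pairs $(z_i,\bar z_i)$, where $\bar z_i=1-z_i$. We add one input node $p$, which is zero on all data.

An *item* is a pair $e=(z,c)$ in $I=\{0,1\}^{N+1}$, and its *output* is $x(b,e)=x_c(b,z)$. The *zero set* is
$$Z(b)=\{e\in I: x(b,e)=0\}.$$
An input $z$ is *ambiguous* if both $(z,0)$ and $(z,1)$ lie in $Z(b)$.

**Definition 1.1.** The *conservative update* of $b$ on a batch of items $S$ is the vector $b'$ that minimizes $\|b'-b\|_2$ subject to $x(b',e)=0$ for all $e\in S$. A network is *primed* by starting at $b=0$ and making one update on the class 0 item that has $p=1$ and all other inputs zero.

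ESY prove that outputs are convex and non-increasing in $b$. The update is therefore unique and never lowers a bias, so the zero set only grows. They also express the update as a convex quadratic program of polynomial size, which can be solved exactly in polynomial time (Kozlov et al., 1980).

We need two further facts. The first combines sign-pattern counting (Goldberg and Jerrum, 1995) with Occam's razor (Blumer et al., 1987).

**Lemma 1.2.** *Fix a network and a distribution $\mu$ on $I$. A sample of $R=O\big((|E|^2+\log(1/\delta))/\varepsilon\big)$ independent items has the following property with probability at least $1-\delta$: every zero set containing the sample has measure at least $1-\varepsilon$.*

*Proof.* Given an input and a guess of the active edges, each $x_i-b_{i\to j}$ is affine in $b$. There are at most $n=2^N2^{|E|}|E|$ such affine functions. Their signs determine the true active edges on every input, by induction through the graph, and hence determine $Z(b)$. They have at most $(2n+1)^{|E|}=2^{O(|E|^2)}$ sign patterns. A set of measure below $1-\varepsilon$ contains the sample with probability at most $e^{-\varepsilon R}$, and a union bound finishes the proof. ∎

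**Lemma 1.3.** *For rational weights, a sequence of updates can be computed exactly in time polynomial in the size of the data and the description length of the network.*

*Proof.* Since weights are positive, an output is the maximum, over guesses of the active edges, of affine functions of $b$. Their coefficients have polynomially many bits. An update is thus the orthogonal projection of $b$ onto an affine subspace defined by at most $|E|$ such functions. This is an affine map with coefficients of polynomial length, so each update adds only polynomially many bits to a common denominator of the biases. ∎

By Lemma 1.2, the correct output eventually vanishes on most data in any network. The whole difficulty is to keep the wrong output positive.

## 2. Notation

We write $u_+=\max(0,u)$, and $[\cdot]$ for the indicator of a statement. Inequalities between vectors are componentwise, $\mathbf 1$ is the all-ones vector, and an unmarked norm is Euclidean. Boolean circuits have binary AND gates, NOT gates and constants. A *concept* is a set of items with at most one label per input. A Boolean function is identified with its graph. A *family* specifies a collection of concepts for each $N$.

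## 3. Polling programs and write-once cells

We first describe the computation that the updates will perform.

**Definition 3.1.** A *polling program* of length $T$ consists of maps
$$g_t:\{0,1\}^{t-1}\times I\to\{0,1,\bot\},\qquad t=1,\dots,T.$$
Its *size* $M$ is $N+T$ plus the total size of circuits for these maps. Its state is a bit string $a$, the *record*, which is initially empty.

At a record of length $t<T$, an item $e$ is *open* if $g_s(a_1\dots a_{s-1},e)\ne\bot$ for all $s\le t+1$. Its *vote* is then $g_{t+1}(a,e)$. No item is open at a record of length $T$. To process a batch, the program repeatedly appends the OR of the votes of the batch's open items, until none is open.

Items that are not open are *closed*, and they stay closed.

The obstacle to running such a program by projection is that an item must impose the same constraint whenever it arrives. A vote of 1 must prevail over a vote of 0 in the same batch, but not over a vote of 0 in an earlier batch. Three parameters suffice to arrange this.

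A *cell* is a vector $m=(\alpha,\beta,\gamma)$. For a *demand* $r\in\mathbb R^3$, let $\Pi_r$ be the projection onto
$$P(r)=\{m:\ \alpha+\gamma\ge r_1,\quad \alpha+\beta\ge r_2,\quad \gamma\ge r_3\}.$$
We use three demands and four states. Direct minimization gives the following projections.

| state | no vote: $r=(0,0,0)$ | vote 0: $r=(4,0,0)$ | vote 1: $r=(4,2,4)$ |
|---|---|---|---|
| blank: $(0,0,0)$ | unchanged | $(2,0,2)$ | $(1,1,4)$ |
| bit 0: $(2,0,2)$ | unchanged | unchanged | $(2,0,4)$ |
| bit 0: $(2,0,4)$ | unchanged | unchanged | unchanged |
| bit 1: $(1,1,4)$ | unchanged | unchanged | unchanged |

The demands are ordered, so a batch acts as the OR of its votes. A cell moves at most twice, and its bit never changes. In a written cell the bit and its negation are $(2-\alpha)_+$ and $(1-\beta)_+$.

**Lemma 3.2.** $\ \|\Pi_r(m)-\Pi_{\bar r}(\bar m)\|\le\|m-\bar m\|+8\|r-\bar r\|_\infty$.

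*Proof.* Put $d=r-\bar r$ and $h=(d_1-d_3,\ d_2-d_1+d_3,\ d_3)$. Then $P(r)=P(\bar r)+h$, so $\Pi_r(m)=h+\Pi_{\bar r}(m-h)$. Projections are nonexpansive, and $\|h\|\le4\|d\|_\infty$. ∎

## 4. Running a program by conservative updates

**Theorem 4.1.** *From a polling program of size $M$ one can construct, in polynomial time, a network with $O(M)$ edges and rational weights that has the following property. Prime the network, and give the same arbitrary sequence of batches to the program and to the network, which makes exact conservative updates. Then at all times*
$$x(b,e)\ge3\ \text{ for every open item},\qquad x(b,e)\le1\ \text{ for every closed item}.$$
*All biases take part in every quadratic program.*

### Construction

We build from *units* $u=(\sum_j\lambda_ju_j-\theta)_+$ with $\lambda_j>0$. To realize a unit, feed each $u_j$ to a node of weight $\lambda_j$. Sum these in a node of weight $\rho$, and join that node by a single *key edge* to a node of weight $1/\rho$. A bias $b$ on the key edge gives the *threshold* $\theta=b/\rho$.

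All other edges are *plain*. For them we set $\rho=1$ and $\theta=b$, with nominal threshold zero. As functions of the thresholds, the units do not depend on the scales $\rho$. The squared cost of an update is
$$\sum_{\text{edges}}\rho^2(\theta'-\theta)^2. \tag{1}$$

The units, with their nominal thresholds, are as follows.

1. **Constant.** The unit $o=\frac1N\sum_i(z_i+\bar z_i)$ equals 1 on data.

2. **Memory.** Cell $t$ consists of the thresholds of three units,
$$\hat\alpha_t=(Ko-\alpha_t)_+,\qquad \hat\beta_t=(Ko-\beta_t)_+,\qquad \hat\gamma_t=(Ko-\gamma_t)_+.$$
Its doubled bit is read by $(\hat\alpha_t-K+2)_+$ and $(\hat\beta_t-K+1)_+$.

3. **Circuits.** For each class we compute $f_t=[g_t\ne\bot]$ and $f'_t=[g_t=1]$ on doubled bits, as ESY do. AND is $(u+v-1)_+$, its negation is $\bar u+(u+\bar v-1)_+$, and NOT swaps a pair. The constants are $o$ and $(o-1)_+$. For arbitrary nonnegative cells, all these values are at most $B=2\cdot3^M$.

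4. **Gating.** For each class put $\ell_0=o$ and
$$\ell_t=(f_t+B\ell_{t-1}-B)_+,\qquad \ell'_t=(f'_t+B\ell_{t-1}-B)_+.$$
These are at most $B^T$. We take $K=4B^T+10$.

5. **Tests.** For each class put
$$v_{t,1}=(4\ell_t+\hat\alpha_t+\hat\gamma_t-2K)_+,\qquad v_{t,2}=(2\ell'_t+\hat\alpha_t+\hat\beta_t-2K)_+,$$
$$v_{t,3}=(4\ell'_t+\hat\gamma_t-K)_+.$$
The output for that class receives $\sum_t\big(v_{t,1}+v_{t,2}+v_{t,3}/(4T)\big)$.

6. **Priming.** Each non-memory unit above with nominal threshold $\theta>0$ gets the extra input $\theta p$. A *guard* unit $(Hp+\sum u-H)_+$ feeds both outputs. The sum runs over all units above, and $H$ is one more than $K$ times their number. On data, the input to the guard is at most $H-1$.

For a small $\omega\le1/2$, the scale is $\rho=\omega$ for the guard, $\rho=\omega^2$ for the other non-memory units, and $\rho=\omega^{t+2}$ for cell $t$. The cost (1) then ranks the cells almost lexicographically. Evaluating a circuit by an ordered sequence of optimizations is familiar from the P-completeness of linear programming (Dobkin et al., 1979).

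Call a test or the guard *silent* when it contributes zero to the output. At nominal thresholds, and for cell values below $K$, the tests of cell $t$ are silent exactly when
$$m_t\in P(4\ell_t,\,2\ell'_t,\,4\ell'_t).$$
Define the *nominal dynamics* by applying the table to cells $1,\dots,T$ in turn. Each cell receives the largest demand in the batch, computed from the new states of the earlier cells.

**Lemma 4.2.** *In the nominal dynamics, the written cells form an initial segment and hold the program's record. Open items have output at least 4, and closed items have output at most $1/2$.*

*Proof.* Suppose the cells before $t$ are written. Then $\ell_t$ indicates that none of $g_1,\dots,g_t$ is $\bot$, and $\ell'_t$ indicates that in addition $g_t=1$. A written cell keeps its bit. A blank cell receives the OR of the open items' votes, if there are any. If there are none, then $\ell_t=0$ on the batch, and all later demands vanish by step 4.

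An open item has $v_{t,1}=4$ at the first blank cell. A closed item makes no demand on a blank cell. At each written cell it has $v_{t,1}=v_{t,2}=0$ and $v_{t,3}\le2$. ∎

### The exact updates

The construction has $O(M)$ units, with coefficients of size $2^{\mathrm{poly}(M)}$. Their inputs and values are therefore $2^{\mathrm{poly}(M)}$-Lipschitz in the thresholds. We write $O^*(\varepsilon)$ for a quantity bounded in absolute value by $\Lambda\varepsilon$. Here $\Lambda=2^{\mathrm{poly}(M)}$ is one number, large enough for each estimate below. It depends on neither $\omega$ nor the data.

**Lemma 4.3.** *After priming, every cell is zero and every other threshold is within $O^*(\omega)$ of its nominal value.*

*Proof.* At nominal thresholds and blank cells, the priming item gives each unit an input equal to its threshold. All units then vanish. This setting is feasible, with cost $\omega^2H^2+O^*(\omega^4)$.

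At the optimum, therefore, plain thresholds are $O^*(\omega)$ and the guard threshold $\theta_G$ is at most $H+O^*(\omega^2)$. Silence of the guard gives
$$H+\sum u\le\theta_G+O^*(\omega).$$
Hence $\theta_G=H+O^*(\omega)$, and every other unit has value $O^*(\omega)$.

The input to each non-memory unit is thus within $O^*(\omega)$ of its nominal threshold. Its actual threshold is at least that input minus $O^*(\omega)$, because its value is small. The threshold is also at most that input, since any excess could be removed at lower cost. Memory units have input zero, so their thresholds remain zero. ∎

*Proof of Theorem 4.1.* A batch with no new item changes neither the network nor the program. We may thus assume that there are at most $|I|$ batches. Put
$$\varepsilon_0=(\Lambda+2K|I|)\,\omega,\qquad \varepsilon_t=(30\Lambda)^t\varepsilon_0,$$
and choose $\omega=2^{-\mathrm{poly}(M)}$ with $\Lambda\varepsilon_T\le1/2$.

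We claim that non-memory thresholds stay within $\varepsilon_0$ of their nominal values, and that cell $t$ stays within $\varepsilon_t$ of its nominal state. Outputs are then within $1/2$ of their nominal values, and Lemma 4.2 gives the theorem. We use induction on batches, and within a batch on $t$.

*Non-memory thresholds.* While these are within $\varepsilon_0$ of nominal, the guard is silent on all data, for any nonnegative cells. Moreover, setting a cell to $K\mathbf 1$ silences its tests, whatever nonnegative values the other cells hold. Setting all cells to $K\mathbf1$ is therefore feasible, at cost at most
$$3K^2\sum_{t\ge1}\omega^{2t+4}\le4K^2\omega^6.$$
By (1), each non-memory threshold moves by at most $2K\omega$ per batch. With Lemma 4.3 this proves the first part of the claim.

*One update of cell $t$.* Let $m,m'$ be its old and new values, and $\bar m,\bar m'$ its old and new nominal states. Put $\xi=\Lambda\varepsilon_{t-1}$.

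Hold the non-memory thresholds and the earlier cells at their new values. Let $X$ be the closed convex set of values of cell $t$ that silence its tests on the batch. In the region where all three coordinates are below $K-1$, the edges carrying the cell to its tests are active. There $X$ coincides with some $P(r)$. By induction, $r$ is within $\xi$ of the nominal demand $\bar r$ in each coordinate.

By Lemma 3.2, the point $\pi=\Pi_r(m)$ is within $\varepsilon_t+8\xi<1$ of $\bar m'$. It lies inside the region, so it is also the projection of $m$ onto $X$. Since $X$ is closed upward, $\pi\ge m\ge0$.

Replace $m'$ by $\pi$, and every later cell by $K\mathbf 1$. Earlier tests are unaffected, so the result is feasible. Optimality of the update gives
$$\|m'-m\|^2\le\|\pi-m\|^2+4K^2\omega^2.$$
Since $m'\in X$, the projection inequality gives $\|m'-m\|^2\ge\|\pi-m\|^2+\|m'-\pi\|^2$. Therefore
$$\|m'-\Pi_r(m)\|\le2K\omega. \tag{2}$$

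*Accumulated error.* There may be exponentially many batches, so we cannot afford to apply Lemma 3.2 to each of them. Instead we track
$$\Delta=\|m-\bar m-\xi\mathbf 1\|,$$
which starts below $2\xi$.

If the nominal cell does not move, then $\bar m\in P(\bar r)$, and so $\bar m+\xi\mathbf 1\in P(r)$. Projection does not increase the distance to this point. By (2), $\Delta$ grows by at most $2K\omega$.

If the nominal cell moves, Lemma 3.2 and (2) show that $\Delta$ grows by at most $12\xi+2K\omega$. This happens at most twice. Altogether,
$$\|m'-\bar m'\|\le28\xi+2K|I|\omega\le30\xi=\varepsilon_t. \qquad∎$$

The proof also works when all non-memory thresholds are frozen at their nominal values. Only $3T$ parameters then need to be trainable.

## 5. Learning a whole data set

An averaged loss depends on how often an item occurs. A constraint depends only on whether it occurs. This suggests the following model, which is an OR-decision tree on the indicator vector of the data set (see Knop et al., 2021).

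**Definition 5.1.** An *existential query* to $S\subseteq I$ asks whether some item of $S$ satisfies a given predicate. A *query algorithm* asks $Q$ such queries $\phi_t(a_1\dots a_{t-1},e)$, where the $a_s$ are the earlier answers, and returns a classifier $h(a,z)$. Its *size* is $N+Q$ plus the total circuit size of the $\phi_t$ and $h$. It is *consistent on $S$* if its classifier agrees with every item of $S$.

If some item satisfies a predicate, $N+1$ further queries find one, bit by bit.

**Theorem 5.2.** *From a query algorithm of size $M$ one can construct, in polynomial time, a network with $O(M)$ edges that has the following property. Let $S$ be any nonempty set on which the algorithm is consistent, and let $h$ be the classifier it returns. After priming and one conservative update on $S$,*
$$x_{h(z)}\le1\quad\text{and}\quad x_{1-h(z)}\ge3\qquad\text{for every }z.$$

*Proof.* Use the polling program with $g_t=\phi_t$ for $t\le Q$. Let $g_{Q+1}$ be $\bot$ on items that agree with $h$, and 0 on the rest. The first $Q$ cells record the answers. By consistency, the last cell stays blank. The open items are then exactly those that disagree with $h$, and Theorem 4.1 applies. ∎

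The converse needs only convexity. Its first part uses a halving argument in the manner of Yannakakis (1991) and Clarkson (1995).

**Theorem 5.3.**

*(a) Assign to each item a closed convex set $X_e\subseteq\mathbb R^d$, and fix $b\in\mathbb R^d$. Whenever $\bigcap_{e\in S}X_e$ is nonempty, its point nearest to $b$ can be determined with $O(d^2N^2)$ existential queries.*

*(b) For a network with rational weights and nonnegative rational biases, the conservative update on $S$ can be computed with existential queries in time polynomial in their description length, independently of $|S|$.*

*Proof.* (a) Let $b^*$ be the nearest point. The open ball around $b$ of radius $\|b^*-b\|$ misses the intersection. By Helly's theorem, it already misses the intersection of the $X_e$ over some $S_0\subseteq S$ with $|S_0|\le d$. Thus $b^*$ is also the nearest point for $S_0$. In particular, there are at most $(|I|+1)^d$ possible answers.

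Maintain a list $L$ of candidates that contains $b^*$. Ask whether some $X_e$ with $e\in S$ excludes at least $|L|/(2d)$ candidates. If so, find such an item and delete the candidates it excludes.

If not, the items of $S_0$ together exclude fewer than $|L|/2$ candidates. They exclude every other candidate that is at least as close to $b$ as $b^*$ is. We may therefore keep only the $\lceil|L|/2\rceil$ candidates nearest to $b$.

While $|L|\ge2$, each round multiplies $|L|$ by at most $1-1/(3d)$. There are $O(d^2N)$ rounds, each with $O(N)$ queries.

(b) Given $b'$, search for an item of $S$ with positive output. If there is none, $b'$ is feasible. Otherwise the affine piece of that output at $b'$ separates $b'$ from the feasible set.

Let $V$ bound all node values at $b$. Intersect the feasible set with the box $b\le b'\le b+(V+1)\mathbf 1$. The result contains the optimum and a unit cube. For such a body, the ellipsoid method minimizes a convex quadratic to accuracy $2^{-k}$ in time polynomial in $k$ and the input length (Grötschel et al., 1988).

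Strong convexity turns this into an approximation of the minimizer. By the proof of Lemma 1.3, its coordinates are rationals of polynomial length, so continued fractions recover them exactly. ∎

These theorems apply beyond rectified wires. For a consistent learning rule, let $Q$ be the least number of existential queries that computes it. Let $d$ be the least number of parameters in any convex model whose minimum-norm interpolant determines it. The remark at the end of Section 4 and Theorem 5.3(a) give
$$d\le3(Q+1),\qquad Q=O(d^2N^2).$$

We now pass from rules to families. A family of Boolean functions is *efficiently PAC learnable* if an algorithm running in time $\mathrm{poly}(N,1/\varepsilon,1/\delta)$ returns a circuit of error at most $\varepsilon$ with probability at least $1-\delta$, for every target and every input distribution.

**Theorem 5.4.** *For a family of Boolean functions, the following are equivalent.*

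1. *It is efficiently PAC learnable.*
2. *A randomized algorithm constructs a network in time $\mathrm{poly}(N,1/\delta)$, without seeing any data, that has the following property. For each nonempty $S$ labeled by a member of the family, with probability at least $1-\delta$, priming and one conservative update on $S$ leave no input ambiguous.*

*Proof.* Assume (2). Draw the sample of Lemma 1.2 and compute the update. With probability at least $1-2\delta$, the correct output is the only zero on a $1-\varepsilon$ fraction of the distribution. This gives (1).

Assume (1). By Theorem 5.2, it suffices to give a randomized query algorithm that is consistent on $S$ with probability at least $1-\delta$. Its random bits are then built into the network. We use boosting (Schapire, 1990; Freund and Schapire, 1997), with samples drawn by isolation (Valiant and Vazirani, 1986).

Run $3N$ rounds. In each round, let $W(e)$ be 4 raised to the number of earlier hypotheses that misclassify $e$. Put $\Sigma=\sum_{e\in S}W(e)\le2^{7N}$.

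To draw a sample, choose a pairwise independent uniform hash $U:I\to\{0,\dots,2^k-1\}$, with $k=7N+1$. By binary search, find the item of $S$ minimizing $U(e)/W(e)$, with ties broken lexicographically.

For the analysis, take an integer $\tau$ with $1/4<\tau\Sigma/2^k\le1/2$. The event $U(e)<\tau W(e)$ has probability $\tau W(e)/2^k$. Given this event, pairwise independence shows that with probability at least $1/2$ it occurs for no other item. Hence $e$ is drawn with probability at least $W(e)/(8\Sigma)$.

Using independent hashes, run the PAC learner with error $1/48$ and failure probability $\delta/(3N)$. On success its weighted error is at most $1/6$, so $\Sigma$ grows by a factor of at most $3/2$. An item misclassified in at least half the rounds would have final weight at least
$$8^N>2^N(3/2)^{3N},$$
which is impossible. The majority vote is therefore consistent. ∎

## 6. Learning one item at a time

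With repeated updates, every wrong zero is permanent. The matching model is the original one of Valiant (1984), studied further by Natarajan (1987), in which errors of one kind are forbidden. For Boolean functions, this means that the learner may abstain but may not give a wrong label, as in Rivest and Sloan (1988).

**Definition 6.1.** A family is *efficiently learnable with one-sided error* if an algorithm running in time $\mathrm{poly}(N,1/\varepsilon,1/\delta)$ has the following property. For every concept $F$ and distribution $\mu$ on $F$, it returns with probability at least $1-\delta$ a circuit for a set $h\subseteq F$ with $\mu(h)\ge1-\varepsilon$.

We use a program that records the items it cannot yet account for, like the learners of Li, Littman and Walsh (2008).

**Lemma 6.2.** *For $0\le j\le n$, let circuits define sets $G(e_1,\dots,e_j)$ that contain $e_1,\dots,e_j$. There is a polling program of polynomial size that, on each batch, repeatedly adds an open item of the batch to a list. As long as it needs no more than $n$ entries, its closed items are the union of $G$ over the prefixes of the list.*

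*Proof.* Use $n$ blocks of $N+1$ cells and one spare cell. At the first cell after block $j$, an item returns $\bot$ if it belongs to $G(e_1,\dots,e_j)$. This includes $j=0$. Otherwise, within a block, it votes 1 exactly when it agrees with the block so far and its next bit is 1. It votes 0 at the spare cell. Each block then spells the lexicographically largest open item of the batch, and that item becomes closed. ∎

**Theorem 6.3.** *For a family of concepts, the following are equivalent.*

1. *It is efficiently learnable with one-sided error.*
2. *A randomized algorithm constructs a network in time $\mathrm{poly}(N,1/\delta,\log R)$ that has the following property. For every concept $F$ and distribution $\mu$ on $F$, with probability at least $1-\delta$, the zero set stays inside $F$ through priming and $R$ conservative updates on single independent items from $\mu$.*

*Proof.* Assume (2). The network size is polynomial in $\log R$, so some $R=\mathrm{poly}(N,1/\varepsilon,1/\delta)$ meets the sample bound of Lemma 1.2. Simulate training by Lemma 1.3, and return the final zero set. It contains every training item. With probability at least $1-2\delta$, it lies inside $F$ and has measure at least $1-\varepsilon$.

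Assume (1). Put $J=\lceil\log_2(3R/\delta)\rceil$. We run the learner with error $1/4$ and failure probability $\delta/(3J)$. It then has at most $2^s$ possible outputs, with $s$ polynomial. Let $k$ be the least power of two for which
$$2^se^{-k/8}\le\delta/(3J).$$

Apply Lemma 6.2 with $J$ epochs of $k$ list entries each. At the end of an epoch, the program runs the learner on the uniform distribution over that epoch's entries, using fresh built-in random bits. Let $G$ consist of the listed items and all hypotheses obtained so far. Except with total probability $\delta/3$, every hypothesis lies in $F$ and contains at least $3k/4$ entries of its epoch.

We show that each completed epoch halves the measure of the open items. Let $\nu$ be $\mu$ conditioned on being open at the start of the epoch. Let $Y$ be the set of the epoch's entries so far. The next entry is distributed as $\nu$ conditioned on avoiding $Y$.

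Fix a possible hypothesis $h$. While $\nu(h\cup Y)<1/2$, the next entry lies in $h$ with conditional probability at most $1/2$. By the Azuma–Hoeffding inequality, with probability at most $e^{-k/8}$ does $h$ collect $3k/4$ entries while $\nu(h\cup Y)$ stays below $1/2$. A union bound over hypotheses and epochs costs another $\delta/3$.

If all $J$ epochs are completed, the open items have measure at most $\delta/(3R)$. The chance that one of them appears in the rest of the stream is at most $\delta/3$.

Outside these three failure events, the list never overflows and every item outside $F$ stays open. By Theorem 4.1, its output stays at least 3. ∎

## 7. Parities and conjunctions

Two classical families separate the modes of learning, without any complexity assumption.

The limit favored by the experiments of ESY is a case of the *shallow model*
$$x_c=\sum_{j=1}^J\big(\varphi_j(z)-b_{jc}\big)_+.$$
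Their features $\varphi_j$ are linear. We allow any fixed real functions.

**Theorem 7.1.**

*(a) There is a polynomial-size network that, after priming, never has a wrong zero under conservative updates on data labeled by a parity. This holds for every order and every division into batches. In single-item training, prediction by the smaller output makes at most $N$ mistakes.*

*(b) For every shallow model with $J<2^{N/2}/4$ there is a parity with the following property. With probability at least $1/2$, zeroing the outputs of $\lceil16J\ln(4J)\rceil$ uniform training items makes at least half of all inputs ambiguous.*

*Proof.* (a) The graph of a parity is an $N$-dimensional subspace of $\mathrm{GF}(2)^{N+1}$. In Lemma 6.2 take $n=N$ and let $G$ be the linear span, as in Helmbold et al. (1992). Each entry increases the dimension, so the list cannot overflow. Wrong items stay open. By Theorem 4.1, the prediction is correct on every closed item.

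(b) Let $U_j$ consist of the $\lfloor2^N/(2J)\rfloor$ inputs with the largest values of $\varphi_j$. Then $|U_j|\ge2^N/(4J)$. Parseval's identity gives
$$\sum_{s}\Big(\mathbb E_{z\in U_j}(-1)^{s\cdot z}\Big)^2=\frac{2^N}{|U_j|}\le4J.$$
Thus at most $16J$ parities have a mean above $1/2$ in absolute value on $U_j$. Since $16J^2<2^N$, some parity gives each label to at least a quarter of every $U_j$.

With probability at least $1/2$, the sample contains both labels in every $U_j$. Then $b_{jc}\ge\min_{U_j}\varphi_j$ for all $j$ and $c$. Both outputs vanish outside $\bigcup_jU_j$, and this union covers at most half of the inputs. ∎

**Theorem 7.2.**

*(a) There is a network with $O(N)$ edges in which priming and one conservative update, on any nonempty set labeled by a conjunction, leave no input ambiguous.*

*(b) There is an absolute constant $\kappa>0$ with the following property. Take any network, possibly random, with at most $n\le\kappa2^{N/2}$ edges and with arbitrary depth, weights and initial biases. Train it one item at a time by any rule that zeroes the current item and never lowers a bias. Then for some conjunction, $O(n^2)$ uniform training items produce a wrong zero with probability at least $1/2$.*

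*Proof.* (a) For each literal, ask whether some class 1 item falsifies it. The conjunction of the remaining literals is consistent. Apply Theorem 5.2.

(b) First train on $R=O(n^2)$ uniform inputs, all labeled 0. By Lemma 1.2, with probability at least $0.9$, output $x_0$ then vanishes on at least 90% of the inputs. Choose $\kappa$ so that $R\le2^N/4$.

An independent uniform $z^*$ has $x_0=0$ and is absent from the sample with probability at least $0.81-0.25>1/2$. Some fixed $z^*$ does at least as well. Whenever $z^*$ is absent, the run is identical to a run on the conjunction $[z=z^*]$. For that conjunction, $(z^*,0)$ is a wrong zero. ∎

When $z^*$ is eventually presented, it becomes permanently ambiguous. The network of part (a), given the same data in one batch, classifies all of it correctly. Part (b) also applies to sequential deactivation when it is run until the output is zero.

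## 8. Discussion

Convexity does not prevent learning in depth. With a suitable network, the quadratic program of ESY learns every efficiently PAC learnable family, and the size of that network does not depend on the amount of data. The real restriction is irreversibility. If no wrong zero is tolerated, single-item training has exactly the power of one-sided learning, and no architecture removes this limit.

Our networks are designed for the family being learned, and their static weights span an exponential range. The theorems therefore do not conflict with the experiments of ESY, which used sparse expanders, balanced or smaller weights, and approximate updates. The construction does point to a difference from those networks. In ours, the cheapest biases to change lie near the inputs, and the wires that read them are far more expensive. In the shallow limit, the cheapest biases are on the last wires.

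Three questions remain. We do not know whether the priming item can be removed, or whether balanced weights have the same power. We do not know how much survives when weights and margins are polynomially bounded. Finally, Theorem 6.3 assumes independent data, while Lemma 6.2 handles every order only when a polynomial list suffices. Which families can be learned at polynomial size in every order is still open.
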